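# Sobolev Regularized Stein Descent Overcomes Metastability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sobolev descent with a Gaussian Stein kernel, a deterministic particle sampler that uses only the score of the target. Its known guarantees contain no isoperimetric constant. However, they assume a source condition along the trajectory, and they are stated in a discrepancy that is nearly blind to the weights of separated modes. We prove that the unmodified algorithm, in discrete time and with finitely many particles, satisfies $\mathrm{KL}_t\le e^{-t}\,\mathrm{KL}_0+\epsilon$ for every analytic potential on the torus. In fixed dimension, the numbers of particles and iterations are polynomial in $1/\epsilon$ and in the analytic size of the potential, although the Poincaré constant $\beta$ may be exponential in that size. The regularization parameter $\lambda$ is taken exponentially small. On a double well we locate the sharp threshold $\lambda=\beta^{-2+o(1)}$: below it the particles find the correct weights, and above it they find wrong ones.

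## 1 Introduction

A sampler that sees a target $\pi$ only through its score faces a basic obstacle when $\pi$ is multi-modal. Changing the weights of well separated modes alters the score only where $\pi$ has almost no mass. Langevin dynamics then needs a time exponential in the barrier height to correct the weights. The kernel Stein discrepancy (KSD) barely registers the error, and Stein variational gradient descent (SVGD) and KSD descent are observed to return wrong weights [1, 2].

Tian, Sriperumbudur, Gretton and Chen [3] proposed a way around this obstacle. They run Sobolev descent [4] with a Stein kernel, call the result SrMMD descent, and prove a convergence rate with no isoperimetric constant. They suggest that the method should therefore do well on multi-modal targets. Their theorems leave this open, for three reasons:

- They assume a source condition along the unknown trajectory.
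- They bound the KSD, which can be exponentially small when the weights are wrong.
- Their finite-particle error decays only as a power of $1/\log N$.

We show that the suggestion is correct in fixed dimension, and we identify the parameter regime that makes it so.

**Contributions.** In Section 3 we prove that SrMMD particle descent follows the mixture path $e^{-t}\mu_0+(1-e^{-t})\pi$. It therefore converges in KL divergence at rate $1$, whatever the barriers. The result assumes nothing about the trajectory, and its cost is polynomial in the size of the potential. To our knowledge, no kernel Stein particle method was previously known to recover mode weights at a cost polynomial in the barrier height. In Section 4 we prove a sharp transition in $\lambda$ between correct and incorrect weights. Both results rest on a stability estimate that avoids the exponential Grönwall factor of the usual mean-field arguments.

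**Notations.** We work on the torus $\mathbb T^d$ of period $2\pi$, and integrals and densities refer to its normalized Lebesgue measure. From now on $\pi$ denotes the target. The Fourier coefficients of a function or distribution $u$ are $u[\xi]$, $\xi\in\mathbb Z^d$. We write $\Pi_\ell$ for the projection onto the frequencies $|\xi|\le\ell$, and $\mathscr T_\ell$ for the real trigonometric polynomials with these frequencies. The $L_2$ norm and pairing are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. Constants $C$ depend only on $d$, and $m=2d+9$.

## 2 Background & Related Work

### 2.1 SrMMD particle descent

Let $\pi\propto e^{-V}$ have score $\mathfrak s=-\nabla V$. The base kernel is the periodic Gaussian kernel
$$k(x,y)=\sum_{\xi\in\mathbb Z^d}e^{-\sigma^2|\xi|^2/2}\,e^{\mathrm i\xi\cdot(x-y)},$$
with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The Stein operator is
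$$\mathcal Ag=\nabla\cdot g+\mathfrak s\cdot g=\pi^{-1}\nabla\cdot(\pi g).$$
The RKHS of the Langevin Stein kernel $k_\pi$ is $\mathcal H=\{\mathcal Ag:g\in\mathcal H_k^d\}$, with the quotient norm [5, Theorem 4.21]. Every $h\in\mathcal H$ satisfies $\int h\,\mathrm d\pi=0$.

For a probability measure $\mu$ and $\lambda>0$, the witness $f_\mu\in\mathcal H$ is the unique solution of
$$\int\nabla f_\mu\cdot\nabla h\,\mathrm d\mu+\lambda\langle f_\mu,h\rangle_{\mathcal H}=\int h\,\mathrm d\mu\qquad\text{for all }h\in\mathcal H.\tag{1}$$
In the notation of [3], $f_\mu=(S_\mu+\lambda\,\mathrm{Id})^{-1}m_\mu$. Starting from $N$ i.i.d. points with law $\mu_0$, SrMMD particle descent is
$$x^{(i)}_{s+1}=x^{(i)}_s-\gamma\nabla f_s(x^{(i)}_s),\qquad f_s=f_{\hat\mu_s},\qquad\hat\mu_s=\frac1N\sum_{i=1}^N\delta_{x_s^{(i)}}.\tag{2}$$
Each step solves one linear system of size $Nd$, built from $\mathfrak s$ and its Jacobian at the particles [3, Proposition 5.1].

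A run also produces a transport map and a law,
$$\Phi_s=(\mathrm{Id}-\gamma\nabla f_{s-1})\circ\dots\circ(\mathrm{Id}-\gamma\nabla f_0),\qquad\nu_s=(\Phi_s)_\#\mu_0 .$$
Given the run, $\nu_s$ is the law of a fresh sample passed through the same updates.

### 2.2 Sampling from multi-modal targets

**Kernel flows.** Finite-particle rates are known for SVGD in KSD [6], and for regularized SVGD in Fisher information [7]. These quantities control mode weights only up to constants that grow exponentially with the barrier. For Riesz kernels on the torus, Chizat, Colombo, Colombo and Fernández-Real [8, 9] prove convergence of the mean-field MMD flow and of mean-field SVGD in strong norms. Their results are local except in the Coulomb case, and the rates depend on a lower bound for the target density.

**Barrier-free mean-field equations.** Birth–death dynamics [10, 11] and Laplacian adjusted Wasserstein gradient descent [12] converge at rates independent of the barrier. These rates concern the mean-field equations. The first method needs values of $V$ and of the current density, and the second needs the spectral decomposition of the Langevin generator.

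**Polynomial-cost samplers.** In fixed dimension, polynomial cost is achieved by grid-based proposals [13] and by reverse diffusion with importance weights [14]. Under nondegeneracy conditions it is also achieved by annealed sequential Monte Carlo [15]. All three compare modes through values of $V$. The particles in (2) are never weighted, resampled or perturbed by noise, and they never evaluate $V$.

**Tools.** The mixture path and its velocity field are due to Moser and Dacorogna [16, 17], and they describe the unregularized dynamics behind [4]. Our energy adds a kernel term to a $\chi^2$ divergence so that their leading variations cancel. This idea comes from the modulated energy and modulated free energy methods [18, 19].

## 3 Global Convergence of SrMMD Descent in KL Divergence

Fix $L\ge2$.

**Assumption 1 (Analytic potential).** The real potential $V$ extends holomorphically to $\{|\mathrm{Im}\,z|\le1/L\}$, and $|V|\le L$ there.

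**Assumption 2 (Spread initialization).** The density $\mu_0$ satisfies $\mu_0\ge1/L$ and $\|\mu_0\|_{C^m}\le L$.

The uniform distribution satisfies Assumption 2. Assumption 1 imposes no convexity or nondegeneracy on the wells. If $V=V_0/\tau$ for a fixed analytic $V_0$, then $L=\mathcal O(1/\tau)$ as $\tau\to0$. When $V_0$ has several wells, the Poincaré constant $\beta$ is exponential in $1/\tau$.

We tune the algorithm with a single large parameter $Q$:
$$n=Q^{100d},\qquad\lambda=e^{-Q^2},\qquad\sigma=\sqrt2\,Q/n,\qquad0<\gamma\le n^{-10d},\qquad N\ge n^{20d}/\gamma.\tag{3}$$
The exponents are not optimized.

**Theorem 3.1 (Barrier-free convergence at polynomial cost).** *There is a constant $C_d$, depending only on $d$, with the following property. Suppose Assumptions 1 and 2 hold. Let $T\ge1$, $\epsilon\in(0,1)$ and $Q\ge(Le^T/\epsilon)^{C_d}$, and run (2) with the parameters (3). Put*
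$$\rho_t=e^{-t}\mu_0+(1-e^{-t})\pi .$$
*Then, with probability at least $1-e^{-Q}$, the following hold for all $s\le T/\gamma$. The map $\Phi_s$ is a diffeomorphism, $\|\nu_s-\rho_{s\gamma}\|_2\le\epsilon$, $W_2(\hat\mu_s,\rho_{s\gamma})\le\epsilon$, and*
$$\mathrm{KL}(\nu_s\,\|\,\pi)\le e^{-s\gamma}\,\mathrm{KL}(\mu_0\,\|\,\pi)+\epsilon .\tag{4}$$
*In particular, $\mathrm{KL}(\nu_S\|\pi)\le\epsilon$ and $W_2(\hat\mu_S,\pi)\le\epsilon$ are reached with $N$, $S$, $1/\sigma$ and $\log(1/\lambda)$ all at most $(L/\epsilon)^{C}$.*

The proof is in Appendix A.2. Inequality (4) has the form of the standard bound for the unadjusted Langevin algorithm [20], with the log-Sobolev rate replaced by $1$. The analysis in [3] requires $\gamma=\mathcal O(\lambda)$. Here $1/\gamma$ is only polynomial in $\log(1/\lambda)$, which makes an exponentially small $\lambda$ affordable.

**Remark 3.2 (Why the cost is polynomial).** A test function that separates two modes can have $\mathcal H$-norm $e^{\mathcal O(L)}$. An exponentially small $\lambda$ makes such functions available to the witness. Since the spectrum of $k$ is Gaussian, the witness still uses only frequencies up to about $n$, and polynomially many particles resolve these.

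The main difficulty is stability. The velocity field has a Lipschitz constant polynomial in $L$, so a coupling argument would ask for $N\ge e^{\mathrm{poly}(L)}$. We compare densities instead. The density error lives at frequencies above $n(1-1/Q)$ and the velocity error at frequencies below $n(1+1/Q)$, so they interact only in a thin shell. If the $\chi^2$ error is weighted by $1-Q^{-2}\log\rho_t$, this interaction becomes a time derivative plus a dissipative term, up to a remainder of relative size $1/Q$ (Lemma B.3). The Lipschitz constant then matters only for the precision of a covering argument (Lemma B.4).

A change of variables transfers the theorem to the standard multi-modal examples on $\mathbb R^d$.

**Corollary 3.3 (Gaussian mixtures).** *Let $\bar\pi$ be any mixture of the Gaussians $\mathcal N(y,\mathrm{Id})$ on $\mathbb R^d$ with centers $|y|\le D$, where $D\ge2$. Run (2) from the uniform distribution with $V(x)=-\log\bar\pi(A\sin x)$, where $A=CD/\sqrt\epsilon$ and $\sin$ acts coordinatewise. With $N,S\le(D/\epsilon)^C$, and with probability at least $1-\epsilon$, the image of $\nu_S$ under $x\mapsto A\sin x$ is within $\epsilon$ of $\bar\pi$ in total variation.*

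The bound does not depend on the number of components or on their weights. The proof is in Appendix A.3.

## 4 A Sharp Threshold for the Regularization

The exponentially small $\lambda$ in (3) is not an artifact of the proof. For $d=1$ and a barrier height $E$, define
$$\varpi_E(x)\propto\exp\Big(-\frac{E}{1+E\sin^2x}\Big),\qquad\pi_E(x)=\Big(1+\tfrac12\tanh(E^2\sin x)\Big)\varpi_E(x).$$
Both are probability densities with two wells, $\{\sin x>0\}$ and $\{\sin x<0\}$. Under $\varpi_E$ the wells have equal weights. Under $\pi_E$ their weights tend to $3/4$ and $1/4$. The Poincaré constant of $\pi_E$ is $\beta=e^{E+\mathcal O(\log E)}$.

**Theorem 4.1 (Transition at $\lambda=\beta^{-2}$).** *Fix $T\ge1$ and $a>0$ with $a\ne2$. Run (2) for the target $\pi_E$ from the uniform distribution $\mu_0$, with the parameters (3) and $Q=\sqrt{aE}$. Thus $\lambda=e^{-aE}=\beta^{-a+o(1)}$. Put*
$$\rho_t=e^{-t}\mu_0+(1-e^{-t})\begin{cases}\pi_E,&a>2,\\ \varpi_E,&a<2.\end{cases}$$
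*Then, as $E\to\infty$,*
$$\max_{s\le T/\gamma}\Big(\|\nu_s-\rho_{s\gamma}\|_2+W_2(\hat\mu_s,\rho_{s\gamma})\Big)\to0\quad\text{in probability.}$$
*In particular, the fraction of particles in the heavier well is $\frac34-\frac14e^{-s\gamma}+o(1)$ if $a>2$, and $\frac12+o(1)$ if $a<2$.*

The proof is in Appendix A.4. For $a<2$ the algorithm approaches the wrong distribution at the same rate $e^{-t}$. More particles or smaller steps do not help, since (3) allows both. The wrong distribution has exponentially small KSD from $\pi_E$, by (A.11). A KSD bound of polynomial accuracy therefore cannot separate the two regimes.

## 5 Discussion

Sobolev regularization lets a deterministic, score-only particle system move the right amount of mass across high barriers at polynomial cost. The results have the following limits.

- The exponents are far too large to guide practice, and we claim no speed advantage over the samplers of [13–15].
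- The exponents grow with $d$. Worst-case lower bounds for smooth non-log-concave sampling are also exponential in $d$ [13].
- We assume an analytic potential and exact arithmetic. The linear systems may have condition number as large as $e^{\mathcal O(Q^2)}$.
- The guarantees hold up to a chosen horizon $T$.
- Theorem 4.1 concerns one family of double wells under the tuning (3). We do not know the threshold for general landscapes or for a fixed bandwidth.

---

# Supplementary Material

## A Proof of Main Results

**Additional notations.** The parameters are those of (3), and $Q$ exceeds a constant depending on $d$. In particular, $n^Ce^{-Q/6}$ is below any fixed power of $1/n$ that we need. Put
$$B=Q^{11},\qquad n_\pm=(1\pm1/Q)\,n,\qquad\zeta=n^{-d-7},\qquad\|h\|_\lambda=\sqrt\lambda\,\|h\|_{\mathcal H}.$$
We use the radial Fourier multipliers
$$\theta(\xi)=\exp\Big(\frac{Q^2}2\Big(1-\frac{|\xi|^2}{n^2}\Big)\Big),\qquad\Lambda(\xi)=|\xi|,\qquad\Theta=\Lambda\theta,$$
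and write $\theta(\ell)$ for the value at $|\xi|=\ell$. By (3), $\sqrt\lambda\|g\|_{\mathcal H_k^d}=\|\theta^{-1}g\|_2$. Note also that $\theta(n_-+2B)\ge e^{Q/2}$.

The symbol $\Pi$ without a subscript is the projection onto the shell
$$\Sigma=\{\xi:\ \big||\xi|-n\big|\le2n/Q\}.$$
We freely use Bernstein's inequality $\|p\|_{C^j}\le Cn^{j+d/2}\|p\|_2$ for $p\in\mathscr T_{4n}$.

For a function $p$, let $p_0=p-\int p\,\mathrm d\pi$. We call $p$ **resolved** if some $h\in\mathcal H$ satisfies
$$\|h-p_0\|_{C^3}+\|h\|_\lambda\le e^{-Q/4}\|p\|_2 .$$
We call $f$ **tame** if some $p\in\mathscr T_{2n}$ satisfies $\|\nabla f-\nabla p\|_\infty\le e^{-Q/5}$ and $\|\nabla p\|_{C^1}\le Q^{1/4}$.

### A.1 Tracking a mixture path

Both theorems follow from the next proposition, in which $\varpi$ is the density that the particles approach.

**Proposition A.1.** *There is $C_0=C_0(d)$ with the following property. Let $\pi$ satisfy Assumption 1 with $L\le Q^5$. Let $\varpi$ be a probability density, let $T\ge1$ and $P\ge e^T$, and suppose that $\mu_0\ge1/P$ and that $\mu_0,\pi,\varpi$ have $C^m$ norm at most $P$. Suppose every element of*
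$$\mathcal V=\{p\in\mathscr T_{n_-}:\ \langle p,\pi-\varpi\rangle=0\}$$
*is resolved, and that one of the following holds.*

**(I)** *$\varpi=\pi$ and $Q\ge P^{C_0}$.*

**(II)** *$d=1$; $\mu_0$ and $\varpi$ are even; $\pi-\varpi$ is odd; $\langle\sin,\pi-\varpi\rangle\ge1/P$; $|\int h\,\mathrm d\varpi|\le e^{-Q}\|h\|_\lambda$ for all $h\in\mathcal H$; and $Q\ge\exp(P^{C_0})$.*

*Put $\rho_t=e^{-t}\mu_0+(1-e^{-t})\varpi$. Then with probability at least $1-e^{-Q}$, for all $s\le T/\gamma$, the map $\Phi_s$ is a diffeomorphism,*
$$\|\nu_s-\rho_{s\gamma}\|_2\le1/n\qquad\text{and}\qquad W_2(\hat\mu_s,\rho_{s\gamma})\le Cn^{-1/4}.$$

In this proof and in Lemmas B.2–B.4, both $X\lesssim X'$ and $X=\mathcal O(X')$ mean $|X|\le P^CX'$, with $C$ independent of $C_0$. We choose $C_0$ last, so that each such factor $P^C$ is at most $Q^{1/8}$.

*Proof.* **Step 1: The reference path.** For $t\le T$ we have $P^{-2}\le\rho_t\le P$. Let $\phi_t$ be the mean-zero solution of
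$$-\nabla\cdot(\rho_t\nabla\phi_t)=\rho_t-\varpi,\qquad\text{so that}\qquad\partial_t\rho_t=\nabla\cdot(\rho_t\nabla\phi_t).\tag{A.1}$$
Testing with $\phi_t$ gives $\|\phi_t\|_{H^1}\lesssim1$. Write the equation as $-\Delta\phi=\nabla\log\rho\cdot\nabla\phi+1-\varpi/\rho$. This gives $\|\phi\|_{H^{j+2}}\lesssim1+\|\phi\|_{H^{j+1}}$ for $0\le j\le m-1$. Hence
$$\|\phi_t\|_{H^{m+1}}\lesssim1,\qquad\|\phi_t-\Pi_{n/2}\phi_t\|_{C^3}\lesssim n^{2+d/2-m}\le\zeta.\tag{A.2}$$
In both cases,
$$\Pi_{n/2}\phi_t\in\mathcal V\qquad\text{and}\qquad\Big|\int h\,\mathrm d\varpi\Big|\le e^{-Q}\|h\|_\lambda\quad(h\in\mathcal H).\tag{A.3}$$
In case (II) the first claim holds because $\phi_t$ is even.

Define
$$\psi_t=\Pi_B\log\rho_t,\qquad\omega_t=1-Q^{-2}\psi_t,\qquad\mathcal N_tu=\omega_t\Delta u+\nabla\psi_t\cdot\nabla u.$$
Since $\log\rho_t$ and its time derivative have $H^m$ norm $\lesssim1$,
$$\sum_\eta(1+|\eta|)^2|\psi_t[\eta]|+\|\partial_t\psi_t\|_\infty\lesssim1,\qquad\|\omega_t\nabla\log\rho_t-\nabla\psi_t\|_\infty\lesssim Q^{-2}.\tag{A.4}$$
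In particular $\frac12\le\omega_t\le2$. The operator $\mathcal N_t$ shifts frequencies by at most $B$. For $u\in\mathscr T_{2n}$ it satisfies $\|\mathcal N_tu\|_2\lesssim n\|\nabla u\|_2$ and $\|\mathcal N_tu\|_{H^{-1}}\lesssim\|\nabla u\|_2$.

**Step 2: The energy and the induction.** Let $t_s=s\gamma$. For $t\in[t_s,t_{s+1}]$ put
$$\nu(t)=(\mathrm{Id}-(t-t_s)\nabla f_s)_\#\nu_s,\qquad\mathsf e_t=\nu(t)-\rho_t.$$
Define the distribution $r_s=\hat\mu_s-\pi+\nabla\cdot(\hat\mu_s\nabla f_s)$. By (1),
$$\langle r_s,h\rangle=\lambda\langle f_s,h\rangle_{\mathcal H}\quad(h\in\mathcal H),\qquad\langle r_s,1\rangle=0.\tag{A.5}$$
Put $R_s=\Theta\Pi r_s$ and $F_s=\Theta^{-1}\Pi f_s$. Let $Y_t$ be the continuous solution of $\partial_tY+Y=R_s$ on each $(t_s,t_{s+1})$, with $Y_0=0$. The energy is
$$\mathcal E(t)=\int\omega_t\frac{\mathsf e_t^2}{\rho_t}+\int\omega_t(\Lambda Y_t)^2,\qquad\mathcal E(0)=0.$$

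We work on the event of Lemma B.4. We prove by induction on $s$ that

- $\mathcal E\le Qn^6\zeta^2$ on $[0,t_s]$, and
- each $f_j$ with $j<s$ is tame and satisfies $\|f_j\|_\lambda\le1$ and $\|\nabla f_j\|_{C^2}\lesssim1$.

Assume this for $s$, with $t_{s+1}\le T$. Lemma B.4 gives $\|\Pi_{4n}(\hat\mu_s-\nu_s)\|_2\le\zeta$. So Lemma B.2 applies to $\hat\mu_s$ at time $t_s$, and it gives the claims about $f_s$ with constants independent of $s$.

It follows that $\mathrm{Id}-(t-t_s)\nabla f_s$ is a diffeomorphism for $t\in[t_s,t_{s+1}]$, and that
$$\partial_t\nu+\nabla\cdot(\nu v)=0,\qquad v_t=-\nabla f_s\circ(\mathrm{Id}-(t-t_s)\nabla f_s)^{-1},\qquad\|v_t+\nabla f_s\|_{C^1}\lesssim\gamma.$$
During one step, each Fourier coefficient of $\nu$ with $|\xi|\le4n$ changes by $\mathcal O(n\gamma)$. Since $\gamma\le n^{-2d-8}$, the signed measure $z=\hat\mu_s-\nu(t)$ satisfies $\|\Pi_{4n}z\|_2\le2\zeta$.

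**Step 3: Locating the error in frequency.** We have
$$(r_s+\pi-\varpi)-(\partial_t\mathsf e+\mathsf e)=z+\nabla\cdot(z\nabla f_s)+\nabla\cdot\big(\nu(v+\nabla f_s)\big).$$
Test the right side against $p\in\mathscr T_{2n}$ with $\|p\|_2=1$. The function $\nabla p\cdot\nabla\Pi_{n_+}f_s$ lies in $\mathscr T_{4n}$ and has $L_2$ norm $\lesssim n$. By Lemma B.1(a), the tail of $f_s$ and the last term together contribute $\mathcal O(n^{1+d/2}(e^{-Q/4}+\gamma))$. Thus
$$\|\Pi_{2n}(\partial_t\mathsf e+\mathsf e-r_s-\pi+\varpi)\|_2\lesssim n\zeta.$$
The same bound holds on all earlier steps.

Next, $\|\Pi(\pi-\varpi)\|_2\lesssim n^{-m}\le\zeta$. If $p\in\mathcal V$ and $h$ resolves $p$, then (A.5) gives
$$|\langle r_s+\pi-\varpi,p\rangle|=|\lambda\langle f_s,h\rangle_{\mathcal H}+\langle r_s,p_0-h\rangle|\lesssim e^{-Q/4}\|p\|_2 .$$
Integrating in time from $\mathsf e_0=Y_0=0$, we obtain
$$\|\Pi\mathsf e_t-\Theta^{-1}Y_t\|_2\lesssim n\zeta,\qquad|\langle\mathsf e_t,p\rangle|\lesssim n\zeta\|p\|_2\quad(p\in\mathcal V).\tag{A.6}$$

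**Step 4: The energy inequality.** Fix $t\in(t_s,t_{s+1})$ with $\mathcal E(t)\le n^8\zeta^2$, and put $\delta=\mathcal E(t)^{1/2}+n^3\zeta$. We omit the time indices. Apply Lemma B.2 to $\hat\mu_s$ at time $t$, and then Lemma B.1(c). They give $w\in\mathscr T_{n_+}$ with $\|\nabla w\|_{C^2}\le1/n$ and
$$\begin{gathered}\|\mathsf e\|_2+n\|Y\|_2+\|\nabla w\|_2+\|F\|_2\lesssim\delta,\\ \|F-R\|_2\lesssim n^{-3/2}\delta,\qquad\|\nabla(f-\phi-w)\|_{C^2}\lesssim\zeta.\end{gathered}\tag{A.7}$$

Let $b=-\rho^{-1}\nabla\cdot(\rho(v+\nabla\phi))$. Then $b=\Delta w+\nabla\log\rho\cdot\nabla w+\mathcal O(\zeta)$ uniformly, so $\|b\|_\infty\lesssim1/n$. The equations for $\nu$ and $\rho$ read
$$\partial_t\rho+\nabla\cdot(\rho v)=-\rho b,\qquad(\partial_t+v\cdot\nabla)\frac\nu\rho=\frac\nu\rho\,b.$$
Therefore
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\int\omega\frac{\mathsf e^2}\rho&=2\int\omega\,\mathsf e\,b+\int\frac{\mathsf e^2}\rho\big(\omega b+\partial_t\omega+v\cdot\nabla\omega\big)\\&=2\langle\mathsf e,\mathcal Nw\rangle+\mathcal O(\delta^2/Q),\end{aligned}\tag{A.8}$$
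where the second line uses (A.4) and (A.7).

Split the main term as
$$\langle\mathsf e,\mathcal Nw\rangle=\langle\Pi\mathsf e,\mathcal N\Pi w\rangle+\langle\mathsf e,p\rangle,\qquad p=\mathcal N(w-\Pi w)+(\mathrm{Id}-\Pi)\mathcal N\Pi w.$$
Since $w\in\mathscr T_{n_+}$ and $B\le n/Q$, we have $p\in\mathscr T_{n_-}$. Moreover $\|p\|_2\lesssim n\delta$ and $\|p\|_{H^{-1}}\lesssim\delta$.

In case (I), $p\in\mathcal V$, and (A.6) gives $|\langle\mathsf e,p\rangle|\lesssim n^2\zeta\delta\le\delta^2/n$.

In case (II), $p-c\sin\in\mathcal V$ for $c=\langle p,\pi-\varpi\rangle/\langle\sin,\pi-\varpi\rangle$. The $H^{-1}$ bound gives $|c|\lesssim\delta$, so $|\langle\mathsf e,p\rangle|\lesssim\delta^2$.

For the shell term, (A.2) and (A.7) give $\|\nabla\Pi(f-w)\|_2\lesssim\zeta$. So we may replace $\Pi w$ by $\Pi f=\Theta F$, and by (A.6) we may replace $\Pi\mathsf e$ by $\Theta^{-1}Y$. The total cost is $\mathcal O(n^2\zeta\delta)$. Lemma B.3 and (A.7) then give
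$$\begin{aligned}\langle\Pi\mathsf e,\mathcal N\Pi w\rangle&=-\int\omega\,\Lambda Y\,\Lambda F+\mathcal O(\delta^2/Q)\\&=-\int\omega\,\Lambda Y\,\Lambda R+\mathcal O(\delta^2/Q).\end{aligned}$$
On the other hand, $\partial_tY=R-Y$ gives
$$\frac{\mathrm d}{\mathrm dt}\int\omega(\Lambda Y)^2=2\int\omega\,\Lambda Y\,\Lambda R-2\int\omega(\Lambda Y)^2+\mathcal O(\delta^2/Q).$$
Adding this to (A.8), the terms containing $R$ cancel. We obtain
$$\mathcal E'(t)\le K\big(\mathcal E(t)+n^6\zeta^2\big),\qquad K=\begin{cases}P^C/Q&\text{in case (I)},\\P^C&\text{in case (II)}.\end{cases}\tag{A.9}$$

**Step 5: Conclusion.** In either case, the hypothesis on $Q$ gives $e^{KT}\le Q$. Inequality (A.9) holds on the earlier steps as well. So Grönwall's lemma gives $\mathcal E\le Qn^6\zeta^2$ for as long as $\mathcal E\le n^8\zeta^2$. By continuity the bound persists up to $t_{s+1}$, which closes the induction.

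It follows that $\|\nu_s-\rho_{t_s}\|_2\le1/n$ and $\|\Pi_{4n}(\hat\mu_s-\rho_{t_s})\|_2\le1/n$. Smooth a mean-zero $1$-Lipschitz function with the heat kernel at time $1/n$ and apply $\Pi_{4n}$. The result has $L_2$ norm at most $C$ and is uniformly within $Cn^{-1/2}$ of the function. Hence $W_2^2\le CW_1\le Cn^{-1/2}$ for the pair $(\hat\mu_s,\rho_{t_s})$. ∎

### A.2 Proof of Theorem 3.1

Cauchy's estimates give $\|V\|_{C^j}\le CL^{j+1}$ for $j\le m$. Thus $\pi\ge\|\pi\|_\infty/e$ on a ball of radius $1/(CL^2)$. This gives $\|\pi\|_\infty\le CL^{2d}$, and then $\|\pi\|_{C^m}\le L^C$. Take $\varpi=\pi$ and $P=(Le^T)^C$. For large $C_d$ we have $Q\ge P^{C_0}$ and $L\le\sqrt Q$.

Let $p\in\mathscr T_{n_-}$ with $\|p\|_2=1$. The field $g=\pi^{-1}\nabla\Delta^{-1}(\pi p_0)$ satisfies $\|g\|_\infty\le n^Ce^{4L}$ by (B.1). Lemma B.1(b) gives $h\in\mathcal H$ with
$$\|h-p_0\|_{C^3}\le e^{-Q},\qquad\|h\|_\lambda\le n^Ce^{4L-Q/2}.$$
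So $p$ is resolved, and case (I) of Proposition A.1 applies. This proves the $L_2$ and $W_2$ bounds.

For (4), write $\rho=\rho_{s\gamma}$ and
$$\mathrm{KL}(\nu_s\|\pi)=\mathrm{KL}(\rho\|\pi)+\mathrm{KL}(\nu_s\|\rho)+\int(\nu_s-\rho)\log\frac\rho\pi.$$
The first term is at most $e^{-s\gamma}\mathrm{KL}(\mu_0\|\pi)$ by convexity. The second is at most $\chi^2(\nu_s\|\rho)\le P^2/n^2$. The third is at most $(2L+2\log P)/n$. The last two terms sum to at most $\epsilon$.

Finally, $\mathrm{KL}(\mu_0\|\pi)\le3L$ and $W_2^2(\rho_t,\pi)\le Ce^{-t}$. The last assertion follows by taking accuracy $\epsilon/2$, horizon $T=C\log(L/\epsilon)$, the smallest admissible $Q$, and
$$\gamma=n^{-10d},\qquad N=\lceil n^{30d}\rceil,\qquad S=\lfloor T/\gamma\rfloor.\qquad∎$$

### A.3 Proof of Corollary 3.3

Let $\tau$ be the mixing measure. Up to a constant,
$$-\log\bar\pi(z)=\tfrac12\,z\cdot z-\log\int e^{y\cdot z-|y|^2/2}\,\mathrm d\tau(y).$$
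If $D|\mathrm{Im}\,z|\le1$, the real part of the integral is at least $\cos1$ times its value at $\mathrm{Re}\,z$. Hence $V$ satisfies Assumption 1 with $L=CA^2$.

The image of $\pi\propto e^{-V}$ under $x\mapsto A\sin x$ has density proportional to $J\bar\pi$, where
$$J(z)=\mathbf 1_{\{|z|_\infty<A\}}\prod_i(1-z_i^2/A^2)^{-1/2}.$$
For $|z|_\infty\le A/2$ we have $|J-1|\le C|z|^2/A^2$. Elsewhere $\bar\pi(z)\le e^{-|z|^2/8}$, because $A\ge4D$. Also $\int J\,\mathrm dz\le CA^d$. Therefore $\int|J-1|\,\mathrm d\bar\pi\le CD^2/A^2\le\epsilon/8$.

Theorem 3.1 with accuracy $\epsilon^2/4$ and Pinsker's inequality finish the proof. ∎

### A.4 Proof of Theorem 4.1

Write $\pi=\pi_E$, $V_E=E/(1+E\sin^2x)$ and $\chi=\tanh(E^2\sin x)$.

**Regularity.** The normalizing constant of $\varpi_E$ lies in $[1/C,1]$. Since $V_E\ge E-E^2|\sin x|$, we have $\varpi_E\,e^{-2E^2|\sin x|}\le Ce^{-E}$. Consequently
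$$\varpi_E\,|\chi-\operatorname{sgn}\sin x|\le Ce^{-E},\qquad\varpi_E\,|\chi^{(j)}|\le CE^{2j}e^{-E}\quad(1\le j\le m).\tag{A.10}$$
From $V_E'=-V_E^2\sin2x$ we get $|\varpi_E^{(j)}|\le C(1+V_E)^{2j}e^{-V_E}$. So $\varpi_E$ and $\pi$ are bounded in $C^m$ uniformly in $E$. The difference $\pi-\varpi_E=\frac12\chi\varpi_E$ is odd, and $\langle\sin,\pi-\varpi_E\rangle\ge1/C$. Thus $P$ in Proposition A.1 can be chosen independently of $E$.

On a strip $|\mathrm{Im}\,z|\le1/(CE^2)$ we have $|V_E|\le2E$ and $|\chi|\le1$. So Assumption 1 holds with $L=CE^2$, which is at most $Q^5$ for large $E$.

The claim about $\beta$ also follows. Comparison with the uniform density gives $\beta\le Ce^E$. The test function $\chi$ and (A.10) give $\beta\ge e^E/(CE^4)$.

**Test functions that ignore the weights.** For $p\in\mathscr T_{n_-}$, let $G$ be the periodic primitive of $\pi p_0$ with $G(0)=0$, and let $g=G/\pi$. This $g$ has the form required in Lemma B.1(b), and always $\|g\|_\infty\le Ce^E\|p\|_\infty$.

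Suppose that $\langle p,\pi-\varpi_E\rangle=0$. Then $\int p_0\varpi_E=\int p_0\chi\varpi_E=0$. By (A.10), the integral of $\pi p_0$ over each well is at most $Ce^{-E}\|p\|_\infty$ in absolute value. So $|G|\le Ce^{-E}\|p\|_\infty$ at both zeros of $\sin$.

The density $\varpi_E$ increases from the nearest zero of $\sin$ to $x$. Also $\pi\ge\varpi_E/2\ge e^{-E}/2$ and $\pi\le2\varpi_E$. Integrating $\pi p_0$ from that zero gives
$$\|g\|_\infty\le C\|p\|_\infty\le Cn^{1/2}\|p\|_2.$$
By Lemma B.1(b), $p$ is resolved, even with $e^{-Q/3}$ in place of $e^{-Q/4}$.

**The case $a>2$.** Apply Lemma B.1(b) to $\sqrt2\sin x$ with $\ell=1$. Since $\theta(1+2B)\ge\frac12e^{aE/2}$, it gives $h$ with $\|h\|_\lambda\le Ce^{(1-a/2)E}\le e^{-Q}$ for large $E$.

Every $p\in\mathscr T_{n_-}$ can be written as $p=\tilde p+c\sin$, with $\langle\tilde p,\pi-\varpi_E\rangle=0$ and $\|\tilde p\|_2+|c|\le C\|p\|_2$. Hence every $p\in\mathscr T_{n_-}$ is resolved, and case (I) applies with $\varpi=\pi$.

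**The case $a<2$.** Let $h=\mathcal Ag$ with $\|g\|_{\mathcal H_k}=\|h\|_{\mathcal H}$. Integration by parts, (A.10) and $\|g\|_2\le\|g\|_{\mathcal H_k}$ give
$$\Big|\int h\,\mathrm d\varpi_E\Big|=\Big|\int g\,\varpi_E\Big(\log\frac\pi{\varpi_E}\Big)'\Big|\le CE^2e^{-E}\|h\|_{\mathcal H}.\tag{A.11}$$
The right side equals $CE^2e^{-(1-a/2)E}\|h\|_\lambda$, which is at most $e^{-Q}\|h\|_\lambda$ for large $E$. So case (II) applies with $\varpi=\varpi_E$.

In both cases, the statement about the fraction of particles follows from the $W_2$ bound, because the densities $\rho_t$ are uniformly bounded. ∎

## B Auxiliary Results

**Lemma B.1 (The Stein RKHS in frequency).** *Let Assumption 1 hold with $L\le Q^5$.*

*(a) Every $f\in\mathcal H$ satisfies $\|f-\Pi_{n_+}f\|_{C^3}\le e^{-Q/4}\|f\|_\lambda$.*

*(b) Let $p\in\mathscr T_\ell$ with $\ell\le n_-$ and $\|p\|_2=1$. Let $g=\pi^{-1}(\nabla\Delta^{-1}(\pi p_0)+c)$ with $c\in\mathbb R^d$, and suppose $\|g\|_\infty\le e^{Q^3}$. Then some $h\in\mathcal H$ satisfies*
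$$\|h-p_0\|_{C^3}\le e^{-Q},\qquad\|h\|_\lambda\le\frac{\|g\|_\infty+1}{\theta(\ell+2B)}.$$

*(c) Let $r$ be a real distribution with $|\langle r,u\rangle|\le n\|u\|_{C^1}$ for all smooth $u$. Let $f\in\mathcal H$ satisfy $\langle r,h\rangle=\lambda\langle f,h\rangle_{\mathcal H}$ for all $h\in\mathcal H$. Then $F=\Theta^{-1}\Pi f$ and $R=\Theta\Pi r$ satisfy*
$$\|F\|_2\le C\|f\|_\lambda+e^{-Q},\qquad\|F-R\|_2\le n^{-3/2}\|f\|_\lambda+e^{-Q}.$$

*Proof.* We use the norms $\|u\|_{(j)}=\sum_\xi(1+|\xi|)^j|u[\xi]|$. They are submultiplicative and control the $C^j$ norms. Fourier projections and $\nabla\Delta^{-1}$ do not increase them, where $\Delta^{-1}$ annihilates constants.

Shifting the contour of integration gives
$$|\pi^{\pm1}[\xi]|\le e^{2L-|\xi|/L},\qquad|\mathfrak s[\xi]|\le L|\xi|e^{-|\xi|/L}.\tag{B.1}$$
Hence, for $u\in\{\pi,\pi^{-1},\mathfrak s\}$,
$$\begin{gathered}\|u\|_{(4)}\le e^{3Q^5},\qquad\|u-\Pi_Bu\|_{(4)}\le e^{-Q^6/2},\\ W:=\|\mathfrak s\|_{(1)}\le Q^{21d},\qquad\|\mathfrak s\|_{(3)}\le n.\end{gathered}\tag{B.2}$$

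(a) Let $\|f\|_\lambda=1$, and write $f=\mathcal Ag$ with $\|\theta^{-1}g\|_2=1$. Put $g_1=\Pi_{n+n/(2Q)}\,g$ and $g_2=g-g_1$. For $|\xi|\ge n$ we have $\theta(\xi)\le\exp(-Q^2(|\xi|/n-1))$. By Cauchy–Schwarz,
$$\|g_1\|_{(4)}\le n^Ce^{Q^2/2},\qquad\|g_2\|_{(4)}\le n^Ce^{-Q/2}.$$
The function $\nabla\cdot g_1+(\Pi_B\mathfrak s)\cdot g_1$ lies in $\mathscr T_{n_+}$. It differs from $f$ by $(\mathfrak s-\Pi_B\mathfrak s)\cdot g_1+\mathcal Ag_2$, whose $\|\cdot\|_{(3)}$ norm is at most $n^Ce^{-Q/2}$. This proves (a).

(b) We have $\mathcal Ag=p_0$ and $|c|=|\int\pi g|\le e^{Q^3}$. The field
$$\tilde g=(\Pi_B\pi^{-1})\big(\nabla\Delta^{-1}((\Pi_B\pi)\,p_0)+c\big)$$
has frequencies at most $\ell+2B$. By (B.2), $\|g-\tilde g\|_{(4)}\le e^{-Q^5}$. Take $h=\mathcal A\tilde g$, and use $\|h\|_\lambda\le\|\theta^{-1}\tilde g\|_2$.

(c) Put $U=\theta r$, $\Gamma=\theta(-\nabla r+\mathfrak sr)$ and $g=\theta\Gamma$. The bound on $r$ gives $\|U\|_2+\|\Gamma\|_2\le e^{Q^2}$. For every $\tilde g\in\mathcal H_k^d$,
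$$\lambda\langle g,\tilde g\rangle_{\mathcal H_k^d}=\langle-\nabla r+\mathfrak sr,\tilde g\rangle=\langle r,\mathcal A\tilde g\rangle=\lambda\langle f,\mathcal A\tilde g\rangle_{\mathcal H}.$$
So $g$ is the image of $f$ under the adjoint of the quotient map $\mathcal A$. Therefore $f=\mathcal Ag$ and $\|\Gamma\|_2=\|f\|_\lambda$.

For $|\xi|\le2n$ and $|\eta|\le B$, let $\vartheta_{\xi\eta}=\theta(\xi)/\theta(\xi-\eta)$. Then $|\log\vartheta_{\xi\eta}|\le3Q^2|\eta|/n\le\frac12$. Replace $\mathfrak s$ by $\Pi_B\mathfrak s$ in the definition of $\Gamma$ and in $f=\mathcal A\theta\Gamma$. This gives
$$\Gamma[\xi]=-\mathrm i\xi\,U[\xi]+\sum_{|\eta|\le B}\vartheta_{\xi\eta}\,\mathfrak s[\eta]\,U[\xi-\eta]+\text{error},\tag{B.3}$$
$$\frac{f[\xi]}{\theta(\xi)}=\mathrm i\xi\cdot\Gamma[\xi]+\sum_{|\eta|\le B}\vartheta_{\xi\eta}^{-1}\,\mathfrak s[\eta]\cdot\Gamma[\xi-\eta]+\text{error}.\tag{B.4}$$
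On $\{|\xi|\le2n\}$, both errors have $\ell_2$ norm at most $n^Ce^{CQ^2-Q^6/2}\le e^{-Q^5}$.

For $0\le j\le J=\lceil Q^6\rceil$, let $x_j$ be the $\ell_2$ norm of $U[\cdot]$ on $\{||\xi|-n|\le2n/Q+jB\}$. All these sets lie in $\{n/2\le|\xi|\le3n/2\}$. By (B.3) and Young's inequality,
$$\tfrac n2\,x_j\le\|\Gamma\|_2+e^{-Q^5}+2Wx_{j+1}.$$
Since $4W/n\le\frac12$ and $x_J\le e^{Q^2}$, iterating gives
$$x_0\le x_2\le\tfrac Cn\big(\|\Gamma\|_2+e^{-Q^5}\big).\tag{B.5}$$

Now substitute (B.3) into (B.4) for $\xi\in\Sigma$. The leading term is $|\xi|^2U[\xi]$. The terms linear in $\mathfrak s$ are
$$\mathrm i\sum_{|\eta|\le B}\mathfrak s[\eta]\cdot\big(\vartheta_{\xi\eta}\,\xi-\vartheta_{\xi\eta}^{-1}(\xi-\eta)\big)\,U[\xi-\eta].$$
The vector in parentheses has length at most $CQ^2|\eta|$. The term quadratic in $\mathfrak s$ has $\ell_2$ norm at most $4W^2x_2$. Dividing by $|\xi|\ge n/2$ yields
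$$\|F-R\|_2\le\tfrac Cn(Q^2W+W^2)\,x_2+Ce^{-Q^5}.$$
Both claims now follow from (B.5), the bound $\|R\|_2\le2nx_0$, and the fact that $W^2\le Q^{42d}$ while $n^{1/2}=Q^{50d}$. ∎

The remaining lemmas are stated under the hypotheses of Proposition A.1. They use only Step 1 of its proof.

**Lemma B.2 (The witness is close to $\phi_t$).** *Let $t\le T$, and let $\mu$ be a probability measure with*
$$\kappa:=\|\Pi_{4n}(\mu-\rho_t)\|_2+\zeta\le Qn^{-d-3}.$$
*Then for $f=f_\mu$ there is $w\in\mathscr T_{n_+}$ with*
$$\|\nabla w\|_2+\|f\|_\lambda\lesssim\kappa,\qquad\|\nabla(f-\phi_t-w)\|_{C^2}\lesssim\zeta.$$
*Moreover $\|\nabla w\|_{C^2}\le1/n$, $\|f\|_\lambda\le1$, $\|\nabla f\|_{C^2}\lesssim1$, and $f$ is tame.*

*Proof.* By (A.3), $p=\Pi_{n/2}\phi$ is resolved by some $h\in\mathcal H$. Put
$$u=f-h,\qquad w=\Pi_{n_+}u,\qquad X^2=\|\nabla w\|_2^2+\|u\|_\lambda^2.$$
Testing (1) with $u$ gives
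$$\int|\nabla u|^2\mathrm d\mu+\|u\|_\lambda^2=\int u\,\mathrm d(\mu-\varpi)-\int\nabla h\cdot\nabla u\,\mathrm d\mu+\int u\,\mathrm d\varpi-\lambda\langle h,u\rangle_{\mathcal H}.$$
We drop the last two terms, and in the remaining integrals we replace $u$ by $w$ and $\nabla h$ by $\nabla p$. By (A.3), the choice of $h$, Lemma B.1(a) and Bernstein's inequality, the total error is at most $n^Ce^{-Q/4}(X+X^2)\le\zeta(X+X^2)$.

By (A.1), $\int w\,(\rho-\varpi)=\int\rho\,\nabla\phi\cdot\nabla w$. Therefore
$$\int|\nabla w|^2\mathrm d\mu+\|u\|_\lambda^2\le\int(w-\nabla p\cdot\nabla w)\,\mathrm d(\mu-\rho)+\int\rho\,\nabla(\phi-p)\cdot\nabla w+\zeta(X+X^2).$$
The first integrand on the right lies in $\mathscr T_{4n}$, and $\mu-\rho$ annihilates constants. By the Poincaré inequality for the uniform measure and by (A.2), the two integrals on the right are $\mathcal O(\kappa X)$.

On the left, $|\nabla w|^2\in\mathscr T_{4n}$, so
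$$\int|\nabla w|^2\mathrm d\mu=\int|\nabla w|^2\big(\rho+\Pi_{4n}(\mu-\rho)\big)\ge\big(P^{-2}-Cn^{d/2}\kappa\big)\|\nabla w\|_2^2\ge\tfrac12P^{-2}\|\nabla w\|_2^2.$$
Thus $X\lesssim\kappa$, and $\|f\|_\lambda\le X+\|h\|_\lambda\lesssim\kappa$.

The second estimate follows from $f-\phi-w=(h-p)+(p-\phi)+(u-w)$. The final assertions follow from Bernstein's inequality and Lemma B.1(a). ∎

**Lemma B.3 (Symmetry on the shell).** *For real functions $Y,F$ with frequencies in $\Sigma$,*
$$\Big|\langle\Theta^{-1}Y,\mathcal N_t\Theta F\rangle+\int\omega_t\,\Lambda Y\,\Lambda F\Big|\lesssim\frac nQ\,\|Y\|_2\|F\|_2 .$$

*Proof.* Let $\xi,\xi'\in\Sigma$ and $\eta=\xi-\xi'$. The $(\xi,\xi')$ entry of $\Theta^{-1}\mathcal N\Theta+\Lambda\omega\Lambda$ in the Fourier basis is $\psi[\eta]\,M(\xi,\xi')$, where
$$M=\big(Q^{-2}|\xi'|^2-\eta\cdot\xi'\big)\frac{\Theta(\xi')}{\Theta(\xi)}-Q^{-2}|\xi||\xi'|.$$
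This entry vanishes unless $1\le|\eta|\le B$. In that range,
$$\frac{\Theta(\xi')}{\Theta(\xi)}=\frac{|\xi'|}{|\xi|}\exp\Big(\frac{Q^2}{2n^2}\big(2\eta\cdot\xi'+|\eta|^2\big)\Big)=1+\frac{Q^2}{n^2}\,\eta\cdot\xi'+\mathcal O\Big(\frac{|\eta|^2}n\Big),$$
because $Q^4B\le n$. Hence
$$M=\eta\cdot\xi'\Big(\frac{|\xi'|^2}{n^2}-1\Big)+Q^{-2}|\xi'|\big(|\xi'|-|\xi|\big)+\mathcal O\big((nQ^{-2}+Q^2)|\eta|^2\big).$$
The first term is where the weight $\omega$ acts. Without the weight, it would be $-\eta\cdot\xi'$, of order $n|\eta|$. With the weight, it carries the factor $|\xi'|^2/n^2-1$, which is $\mathcal O(1/Q)$ on $\Sigma$.

So $|M|\lesssim|\eta|^2n/Q$. Young's inequality and (A.4) conclude the proof. ∎

**Lemma B.4 (Uniform sampling error).** *With probability at least $1-e^{-Q}$, the following holds for all $s\le T/\gamma$ and all tame functions $u_0,\dots,u_{s-1}$. The map $\Phi=(\mathrm{Id}-\gamma\nabla u_{s-1})\circ\dots\circ(\mathrm{Id}-\gamma\nabla u_0)$ satisfies*
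$$\|\Pi_{4n}\Phi_\#(\hat\mu_0-\mu_0)\|_2\le\zeta.$$

*Proof.* The set $\{\nabla p:p\in\mathscr T_{2n},\ \|\nabla p\|_{C^1}\le Q^{1/4}\}$ lies in a space of dimension at most $Cn^d$. By the volume bound, it contains an $e^{-Q/5}$-net for $\|\cdot\|_\infty$ with at most $\exp(CQn^d)$ elements.

Replace each $\nabla u_j$ by a net element within $2e^{-Q/5}$ of it, and call the resulting map $\tilde\Phi$. Net elements are $CQ^{1/4}$-Lipschitz and $T\le Q^{1/4}$, so
$$\|\Phi-\tilde\Phi\|_\infty\le2Te^{CTQ^{1/4}}e^{-Q/5}\le e^{-Q/6}.$$
This replacement changes each Fourier coefficient of $\Phi_\#(\hat\mu_0-\mu_0)$ with $|\xi|\le4n$ by at most $8ne^{-Q/6}\le\zeta n^{-d}$.

For fixed $\tilde\Phi$ and $\xi$, Hoeffding's inequality and (3) give
$$\mathbb P\Big(\big|\tilde\Phi_\#(\hat\mu_0-\mu_0)[\xi]\big|>\zeta n^{-d}\Big)\le4\exp\Big(-\frac{N\zeta^2}{4n^{2d}}\Big)\le4\exp\Big(-\frac{n^{d+1}}{4\gamma}\Big).$$
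There are at most $\exp(CTQn^d/\gamma)$ pairs $(\tilde\Phi,\xi)$. By a union bound, with probability at least $1-e^{-Q}$ none of these events occurs. In that case the norm in the statement is at most $Cn^{d/2}\cdot2\zeta n^{-d}\le\zeta$. ∎
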